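\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\argmin}{argmin}

\title{Hessian-driven damping can create oscillations in inertial gradient dynamics with Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inertial dynamic (TRISH) of Attouch, Balhag, Chbani and Riahi. It combines a Tikhonov parameter $\e(t)=t^{-r}$, $0<r<2$, a viscous damping $\delta\sqrt{\e(t)}$, and a Hessian-driven damping with coefficient $\beta$, whose purpose is to attenuate oscillations. We show that this last term can have the opposite effect. For each $r$ and $\delta$ we construct a convex $\mathcal C^2$ function on the plane, with Lipschitz gradient and a viscosity curve of finite length, for which all trajectories have finite length when $\beta=0$, and all have infinite length for every constant $\beta>0$. More generally, for given initial data, the values of $\beta$ giving finite length can form any $F_\sigma$ set, and no other set. The oscillations are almost as large as possible. For constant $\beta$ the length up to time $t$ is always $o(\sqrt{\log t})$, and in our examples it exceeds $c\sqrt{\log t}/(\log\log t)^2$ along a sequence of times. Finally, we find the threshold for the growing coefficient $\beta(t)=b/\sqrt{\e(t)}$. If $b\delta>1$, any two trajectories merge at a stretched exponential rate. If $b\delta<1$, there is a convex function on $\R^3$ for which an open set of trajectories spiral, with infinite length, around a straight viscosity curve.
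\end{abstract}

\noindent\textbf{Keywords:} convex optimization; inertial dynamics; Hessian-driven damping; Tikhonov regularization; length of trajectories; counterexamples.

\noindent\textbf{Mathematics Subject Classification:} 34D05, 37N40, 65K10, 90C25.

\section{Introduction}

Let $\cH$ be a real Hilbert space. To minimize a convex function $f:\cH\to\R$, Attouch, Balhag, Chbani and Riahi \cite{ABCR2} introduced the dynamics
\begin{equation}\label{sys}
\ddot x(t)+\delta\sqrt{\e(t)}\,\dot x(t)+\beta\frac{d}{dt}\Big[\nabla f(x(t))+p\,\e(t)x(t)\Big]+\nabla f(x(t))+\e(t)x(t)=0 .
\end{equation}
The cases $p=0$ and $p=1$ are their systems (TRISH) and (TRISHE). The case $\beta=0$ is the system (TRIGS) of \cite{ABCR1,AL}. We work under the hypothesis
\[
(\mathcal A)\ \begin{cases}
f \text{ is convex and } \mathcal C^2,\text{ and }\nabla f\text{ is Lipschitz continuous on bounded sets;}\\
\argmin f\neq\emptyset,\text{ with minimum norm element } x^*;\\
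\e(t)=t^{-r}\text{ for } t\ge t_0>0,\quad 0<r<2,\quad \delta>0,\quad p\in[0,1].
\end{cases}
\]
The coefficient $\beta\ge0$ is constant unless stated otherwise.

The Hessian term is included in \eqref{sys} to reduce oscillations. In \cite{ABCR2} this effect is observed numerically. We ask how far it can be turned into a theorem under $(\mathcal A)$, and we measure oscillations by the length
\[
\cL(t):=\int_{t_0}^t\|\dot x(s)\|\,ds .
\]
We determine:
\begin{itemize}
\item the worst growth of $\cL(t)$, up to a power of $\log\log t$, which is the same for all constants $\beta$;
\item all the ways in which finiteness of the length can depend on $\beta$;
\item how large $\beta(t)=b/\sqrt{\e(t)}$ must be to exclude self-sustained oscillations, apart from the borderline value of $b$.
\end{itemize}

\subsection{The role of the viscosity curve}

Let $x_\e$ minimize $\varphi_\e:=f+\frac\e2\|\cdot\|^2$. The \emph{viscosity curve} $t\mapsto x_{\e(t)}$ converges to $x^*$, and the trajectories follow it. For (TRISHE), and for (TRISH) with $\delta>2$ and $r\ge1$, the estimates of \cite{ABCR2} include
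\begin{equation}\label{old}
f(x(t))-\min f=O(t^{-r}),\qquad \|x(t)-x_{\e(t)}\|^2=O\big(t^{-\frac{2-r}{2}}\big),\qquad \int^{\infty}t^{r-1}\|\dot x(t)\|^2dt<\infty .
\end{equation}
Related systems are studied in \cite{BCL,Las}. For $\beta=0$, Li, He and Xiao \cite{LHX} recently obtained the rates $o(t^{-r})$ for the values and $o(t^{-r/2})$ for the velocity, and proved strong convergence for $r=2$, $\delta>3$. None of these estimates decides whether the length is finite.

In finite dimension, bounded gradient curves of convex functions have finite length \cite{MP}. The viscosity curve need not, as shown by Torralba \cite{Tor} and by Bolte and Pauwels \cite{BP}. Oscillations inherited from that curve would say nothing about the damping. All our examples therefore have a viscosity curve of finite length.

\subsection{The role of the Hessian-driven damping}

This damping goes back to \cite{AABR}. Its stabilizing effect has been studied in many works, for instance \cite{ACFR,APR}. The closest negative results concern methods without this term. Ryu \cite{Ryu} showed that the Nesterov flow can converge along a path of infinite length. Attia and Koren \cite{AK} showed that intermittent curvature makes Nesterov's method exponentially sensitive to its starting point. Goujaud, Taylor and Dieuleveut \cite{GTD} constructed stable rotating cycles for the discrete heavy ball method. We know of no earlier example in which adding Hessian-driven damping turns finite length into infinite length.

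Our construction uses two classical mechanical effects \cite{DH}. The first is parametric resonance, which also underlies \cite{AK}. The second is that a damper transmits high frequency vibrations. In optimization, this effect is visible in the perturbation analysis of \cite{AFK}, where the derivative of the gradient error enters the dynamic.

\subsection{A model result}

The following statement combines Theorem \ref{thm:upper} with a particular case of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:model}
Fix $0<r<2$ and $\delta>0$. Under $(\mathcal A)$, for every constant $\beta\ge0$, every trajectory of \eqref{sys} satisfies $\cL(t)=o(\sqrt{\log t})$. There is a convex $\mathcal C^2$ function on $\R^2$, with minimizers, Lipschitz gradient and a viscosity curve of finite length, such that for all $p\in[0,1]$ and all initial data:
\begin{itemize}
\item if $\beta=0$, the trajectory has finite length and $f(x(t))$ is eventually decreasing;
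\item if $\beta>0$, then $\displaystyle\limsup_{t\to\infty}\frac{(\log\log t)^2}{\sqrt{\log t}}\,\cL(t)>0$.
\end{itemize}
\end{theorem}

This does not conflict with the theorems of \cite{ABCR2}. It shows that the attenuation of oscillations does not follow from their assumptions.

\subsection{Contents}

Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:main} contains the construction and the main theorem, and Section \ref{sec:cases} draws its consequences. Section \ref{sec:large} treats growing coefficients $\beta(t)$. We end with some open questions.

\section{Upper bounds via Lyapunov analysis}\label{sec:upper}

\subsection{A change of time}

Set $\tau=\frac{2}{2-r}t^{1-r/2}$, so that $d\tau=\sqrt\e\,dt$. We regard all functions of time as functions of $\tau$, and write a prime for $d/d\tau$. Then $\e'=-\alpha\e/\tau$, where $\alpha=2r/(2-r)$. Following the first-order formulation of \cite{AABR}, put
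\[
b=\beta\sqrt\e,\qquad F=\nabla f(x)/\e,\qquad w=x'+bF .
\]
After division by $\e$, equation \eqref{sys} becomes
\begin{equation}\label{first}
x'=w-bF,\qquad w'=-d\,w-m_0x-mF,
\end{equation}
where
\[
d=\delta+pb-\frac{\alpha}{2\tau},\qquad m_0=1-\frac{p\alpha b}{\tau},\qquad m=1-bd-b'-\frac{\alpha b}{\tau}.
\]
These formulas also hold when $\beta$ depends on $t$. We use them when $\beta$ is constant, so that $b\to0$, and when $b$ is constant. In both cases $b,d,m_0,m$ converge at a polynomial rate to
\[
b_\infty,\qquad d_\infty=\delta+pb_\infty,\qquad 1,\qquad m_\infty=1-b_\infty d_\infty .
\]
If $\nabla f$ is globally Lipschitz continuous, \eqref{first} is globally well posed in both time directions.

We use the following facts from \cite[Section 2.2]{ABCR2}. The viscosity curve is locally Lipschitz continuous, converges to $x^*$, and satisfies $\|x_\e\|\le\|x^*\|$. Moreover $(\min\varphi_\e)'=\frac12\e'\|x_\e\|^2$ and, almost everywhere,
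\begin{equation}\label{visc}
\|x_\e'\|^2\le\frac\alpha\tau\langle x_\e',x_\e\rangle,\qquad \|x_\e'\|\le\frac\alpha\tau\|x^*\| .
\end{equation}

\subsection{The length estimate}

The next result improves the last two estimates in \eqref{old}.

\begin{theorem}\label{thm:upper}
Assume $(\mathcal A)$ and let $\beta\ge0$ be constant. Every trajectory of \eqref{sys} satisfies
\[
\|x(t)-x_{\e(t)}\|^2=O(t^{-(2-r)}),\qquad \int_{t_0}^\infty t\|\dot x(t)\|^2dt<\infty,\qquad \cL(t)=o(\sqrt{\log t}).
\]
\end{theorem}

\begin{proof}
Set $u=x-x_\e$, $E=F+x$, $v=w+bx$ and $\Phi=(\varphi_\e(x)-\varphi_\e(x_\e))/\e$. By \eqref{first},
\begin{gather*}
x'=v-bE,\qquad v'=-(d-b)v-(m+b^2)E-(1-p)\frac{\alpha b}{\tau}x,\\
\Phi'=\frac\alpha\tau\Phi+\langle E,v-bE\rangle+J,\qquad\text{where } J:=\frac{\alpha}{2\tau}\big(\|x_\e\|^2-\|x\|^2\big).
\end{gather*}
Here $d-b\to\delta$ and $m+b^2=1+O(b)$. Strong convexity gives $\|u\|^2\le2\Phi$ and $\langle E,u\rangle\ge\Phi+\frac12\|u\|^2$.

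Fix $0<\lambda\le\frac12$ with $\lambda(3+\delta^2)\le2\delta$, and put
\[
N=\Phi+\tfrac12\|v\|^2,\qquad \cE=N+\lambda\langle u,v\rangle .
\]
Then $\frac12N\le\cE\le\frac32N$, and differentiation gives
\begin{align*}
\cE'={}&-(\delta-\lambda)\|v\|^2-\lambda(1+O(b))\langle E,u\rangle-\lambda\delta\langle u,v\rangle-b\|E\|^2+O(b)\langle E,v\rangle\\
&+J+o(1)N+O(\sqrt N)\big(\|x_\e'\|+b/\tau\big).
\end{align*}
We use $\delta|\langle u,v\rangle|\le\frac12\|u\|^2+\frac{\delta^2}2\|v\|^2$, and Young's inequality in the other cross terms. For large $\tau$ this yields
\[
\cE'\le-\tfrac34\lambda N-\tfrac b2\|E\|^2+J+C\big(\|x_\e'\|^2+b^2/\tau^2\big).
\]

To bound $J$, let $n(\tau)=\|x_\e\|^2$, $k=4/\lambda$ and $\bar\e=\e(\tau-k)$. We have
\[
\varphi_\e(x)+\frac{\bar\e-\e}{2}\|x\|^2=\varphi_{\bar\e}(x)\ge\varphi_{\bar\e}(x_{\bar\e})\ge\varphi_\e(x_\e)+\frac{\bar\e-\e}{2}\,n(\tau-k).
\]
Since $\e$ is convex in $\tau$, we have $\bar\e-\e\ge k\alpha\e/\tau$. Hence $J\le\Phi/k+\frac{\alpha}{2\tau}(n(\tau)-n(\tau-k))$. With \eqref{visc} we arrive at
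\[
\cE'+\frac\lambda3\cE+\frac b2\|E\|^2\le\frac C\tau\big(n'(\tau)+n(\tau)-n(\tau-k)\big)+\frac{Cb^2}{\tau^2}.
\]
By \eqref{visc}, $n$ is nondecreasing and bounded, and $n'=O(1/\tau)$. So the right-hand side is $O(\tau^{-2})$, which gives
\begin{equation}\label{apriori}
\|x-x_\e\|+\|w+bx\|=O(1/\tau).
\end{equation}
The right-hand side is also integrable against $\tau\,d\tau$. Thus $\int^\infty\tau(\cE+b\|E\|^2)\,d\tau<\infty$, and so $\int^\infty\tau\|x'\|^2d\tau<\infty$. In the variable $t$, these are the first two claims. The third follows from
\[
\cL(t)-\cL(t_1)\le\Big(\log\frac t{t_1}\int_{t_1}^\infty s\|\dot x(s)\|^2ds\Big)^{1/2},
\]
with $t_1$ arbitrarily large.
\end{proof}

\section{Construction of oscillating trajectories}\label{sec:main}

\subsection{Outline of the construction}

Write $x=(z,y)$. We build a convex valley along the $z$-axis in which the decay of $\e$ moves the trajectory forward at a known speed. The position $z$ then tells the time. A small perturbation of $f$ therefore acts on $y$ like a time-dependent potential, which we can choose almost freely.

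The potential consists of a sequence of stages, each with three parts.
\begin{itemize}
\item A long quiet interval erases the transverse motion.
\item A very short \emph{probe} displaces $y$ by an amount proportional to $\beta$. If the displacement falls in a prescribed interval, the trajectory receives a net impulse.
\item An \emph{amplifier} turns this impulse into a long-lasting oscillation and ignores smaller signals.
\end{itemize}

\subsection{Preparatory results}

In this subsection $y\in\R$ or $y\in\R^2$. Either $\beta$ or $b$ is constant, and we assume $m_\infty>0$. Positive constants $c,C$ may change from line to line and may depend on all fixed parameters.

\subsubsection{The objective function}

For large $\tau$ define
\begin{gather*}
z_0=1-\frac1{\log\log\tau},\qquad L=\log\tau\,(\log\log\tau)^2,\qquad \ell=z_0'=\frac1{\tau L},\qquad \rho=\ell\sqrt{\log\tau},\\
F_0=-\Big(1+\frac{(1-p)\alpha b_\infty}{\tau}\Big)z_0-\big(\delta-(1-p)b_\infty\big)\ell .
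\end{gather*}
Define $g$ to the left of $1$ by $g(1)=0$ and $g'(z_0(\tau))=\e(\tau)F_0(\tau)$. Differentiation gives
\[
g''(z_0)=\e\Lambda\quad\text{with }\Lambda\sim\alpha L,\ \ \Lambda'=O(L/\tau),\qquad\text{and}\qquad g^{(k)}(z_0)=O(\e L^{k-1})\quad(k\ge1).
\]
Thus $g'<0<g''$ just to the left of $1$, and all derivatives of $g$ tend to $0$ at $1$. We extend $g$ to a $\mathcal C^\infty$ convex nonincreasing function on $\R$, zero on $[1,\infty)$ and affine near $-\infty$. When $\beta$ is constant, $g$ does not depend on $\beta$ or $p$.

Given $\kappa>0$, let $q$ be a smooth convex radial function, with bounded gradient and Hessian, equal to $\frac\kappa2|y|^2$ near $0$. Then
\[
f_0(z,y):=g(z-q(y))
\]
is convex and smooth, with bounded Hessian. Its viscosity curve runs monotonically along the $z$-axis towards $(1,0)$.

\begin{definition}
A smooth function $V(s,Y)$, $s\geq 0$, is \emph{admissible} with constants $M,T_0$ if it vanishes when $s\le T_0$ and when $|Y|\ge M$, its derivatives of order $0,1,2$ are bounded by $M$, and $\nabla_Y^2V\succeq-\frac\kappa2I$.
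\end{definition}

For such a function we set $f=f_0+R$, where
\begin{equation}\label{ripple}
R(z,y)=\e(s)\rho(s)^2\,V\Big(s,\frac{y}{\rho(s)}\Big)\quad\text{if } z=z_0(s),\ s\ge T_0,
\end{equation}
and $R=0$ elsewhere.

\begin{lemma}\label{lem:convex}
If $T_0$ is large enough in terms of $M$ and $f_0$, then $f$ is convex and $\mathcal C^2$, has bounded Hessian, and is minimal at $(1,0)$.
\end{lemma}

\begin{proof}
On the support of $R$ we have $|y|\le M\rho(s)$. There, as $s\to\infty$,
\[
\nabla^2f_0[(e_1,e_2)]^2=g''\cdot(e_1-\kappa\langle y,e_2\rangle)^2-\kappa g'\,|e_2|^2=(1+o(1))\,\e\,\big(\Lambda e_1^2+\kappa|e_2|^2\big),
\]
with $\e$ and $\Lambda$ evaluated at $s$. Since $\partial_z=\ell^{-1}\partial_s$ and $\rho^2/\ell^2=\log s$,
\[
R_{zz}=O(\e\log s),\qquad \nabla_yR_z=O(\e\sqrt{\log s}),\qquad \nabla^2_yR=\e\nabla_Y^2V\succeq-\tfrac{\kappa}{2}\e I .
\]
As $\log s=o(\Lambda)$, the Hessian of $f$ is positive definite there when $T_0$ is large. Finally, $R$ is smooth away from $(1,0)$, and $R$, $\nabla R$, $\nabla^2R$ tend to $0$ at that point. The remaining claims follow.
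\end{proof}

\subsubsection{The reduced equations}

For a solution of \eqref{first}, write $w=(w_1,w_2)$, $F=(F_1,F_2)$ and $w_0=\ell+bF_0$. Put
\[
Z=\frac{z-z_0}{\ell},\qquad Q=\frac{w_1-w_0}{\ell},\qquad \xi=(Y,P)=\Big(\frac y\rho,\frac{w_2}\rho\Big),\qquad s=z_0^{-1}(z).
\]
The estimates below are uniform in the region
\begin{equation}\label{region}
|Z|,\ |Q|,\ |\xi|\le\log^2\tau .
\end{equation}
In this region $s=\tau+Z+O(\tau^{-c})$. Taylor's formula for $g'$, together with \eqref{ripple} and the Lipschitz continuity of $V_s$, gives
\[
\frac{F_1-F_0}{\ell}=S+O(\tau^{-c}),\qquad S:=\Lambda Z+\log\tau\;V_s(\tau+Z,Y).
\]
The function $F_0$ was chosen so that
\[
w_0'+dw_0+m_0z_0+mF_0=\ell'+d\ell+m_0z_0+bF_0'+\Big(1-\frac{\alpha b}\tau\Big)F_0=O\Big(\frac1{\tau^2}+\frac{|b-b_\infty|}{\tau}\Big).
\]
The first components of \eqref{first} therefore give
\begin{equation}\label{clock}
Z'=Q-b_\infty S+O(\tau^{-c}),\qquad Q'=-d_\infty Q-Z-m_\infty S+O(\tau^{-c}).
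\end{equation}
The second components give the exact equation
\begin{equation}\label{trans}
\xi'=A\xi-k_2\binom{b}{m}\nabla_YV(s,k_3Y),\qquad
A=\begin{pmatrix}-bk_1&1\\-m_0-mk_1&-d\end{pmatrix}-\frac{\rho'}{\rho}I,
\end{equation}
where
\[
k_1=-\frac{\kappa g'(z-q(y))}{\e}=\kappa+o(1),\qquad k_2=\frac{(\e\rho)(s)}{(\e\rho)(\tau)},\qquad k_3=\frac{\rho(\tau)}{\rho(s)} .
\]
Both $k_2$ and $k_3$ are $1+O(\tau^{-c})$. The matrix $A$ converges to a matrix $A_\infty$ with negative trace and positive determinant.

\begin{lemma}\label{lem:red}
Let $\cN=Z^2+Q^2/\Lambda$. Suppose that \eqref{region} holds on $[\tau_1,\tau]$, with $\tau_1$ large.
\begin{itemize}
\item[i)] We have $|\xi(\tau)|\le Ce^{-c(\tau-\tau_1)}|\xi(\tau_1)|+C\sup_{[\tau_1,\tau]}|\nabla_YV(s,k_3Y)|$.
\item[ii)] If $|\xi|\le M'$ on $[\tau_1,\tau]$, then $\cN(\tau)\le Ce^{-c(\tau-\tau_1)}\cN(\tau_1)+C(\log\log\tau_1)^{-4}$, with $C$ depending on $M'$.
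\item[iii)] If $V_s(s,k_3Y)=O(1/s)$ on $[\tau_1,\tau]$, then $\cN(\tau)\le Ce^{-c(\tau-\tau_1)}\cN(\tau_1)+C\tau_1^{-c}$.
\end{itemize}
\end{lemma}

\begin{proof}
For i), use a quadratic Lyapunov function of the stable matrix $A_\infty$.

For ii), we omit the subscript $\infty$. With $\lambda>0$ small, put
\[
\Pi=\tfrac12\Lambda Z^2+\log\tau\,\big[V(\tau+Z,Y)-V(\tau,Y)\big],\qquad \mathcal W=\tfrac12(Q^2+Z^2)+m\Pi+\lambda ZQ .
\]
Then $\partial_Z\Pi=S$. By \eqref{trans}, $Y'$ is bounded, so
\[
\partial_\tau\Pi+\langle\nabla_Y\Pi,Y'\rangle=O(|Z|\log\tau+\tau^{-c}).
\]
Hence \eqref{clock} gives
\[
\mathcal W'=-(d-\lambda)Q^2-b(mS^2+\lambda QS)-(b+\lambda m)ZS-\lambda dZQ-\lambda Z^2+O(|Z|\log\tau+\tau^{-c}).
\]
We have $mS^2+\lambda QS\ge-\lambda^2Q^2/(4m)$, $ZS=\Lambda Z^2+O(|Z|\log\tau)$ and $|ZQ|=o(\Lambda\cN)$. Also $\log\tau/\Lambda=O(\eta)$ on the interval, where $\eta=(\log\log\tau_1)^{-2}$. For small $\lambda$ it follows that
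\[
(\mathcal W/\Lambda)'\le-c\cN+C\eta^2,\qquad c\cN-C\eta^2\le\mathcal W/\Lambda\le C(\cN+\eta^2).
\]
Gronwall's lemma gives ii).

In case iii), equation \eqref{clock} holds with $S=\Lambda Z$. The same computation with $\Pi=\frac12\Lambda Z^2$ leaves only the error $O(\tau^{-c})$.
\end{proof}

\subsubsection{The amplifier}

Put
\[
\omega=\frac\pi2,\qquad \lambda=e^{-\delta/2},\qquad \nu=\frac{1-\lambda}2,\qquad B=\frac4{\lambda\nu}.
\]
Fix a smooth odd nondecreasing function $\phi$ with $B\min(Y,1)\le\phi(Y)\le B$ for $Y\ge0$. Fix also a smooth $\chi_1\ge0$, supported in $(\frac13,\frac23)$, with integral $1$. Define
\[
\Omega=\{(Y,U):\ 0<Y\le B,\ \ -\nu\phi(Y)\le U\le(1-\nu)\phi(Y)\}.
\]

\begin{lemma}\label{lem:amp}
There are $\sigma,\eta_0\in(0,1)$ and $C_0\geq1$, depending only on $\delta$, with the following property. Let $(Y,U)$ start at $(Y_0,U_0)\in\Omega$ and solve, on $[0,1]$,
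\[
Y'=\omega U-\tfrac\delta2Y+e_1,\qquad U'=-\omega Y-\tfrac\delta2U-\sigma^{-1}\chi_1(\tau/\sigma)\phi(Y)+e_2,
\]
with $|e_1|+|e_2|\le\eta_0(|(Y,U)|+Y_0)$. Then
\[
-(Y(1),U(1))\in\Omega\qquad\text{and}\qquad -Y(1)\ge2\min(Y_0,1).
\]
Moreover $|(Y,U)|\le C_0$ on every initial subinterval on which the assumptions hold.
\end{lemma}

\begin{proof}
Let $\phi_0=\phi(Y_0)$, so that $\max(Y_0,|U_0|)\le\phi_0\le B$. By Gronwall's lemma $|(Y,U)|\le C\phi_0$, with $C$ independent of $\sigma$ and $\eta_0$. This gives $C_0$, and shows that $|Y-Y_0|\le C\sigma\phi_0$ on $[0,\sigma]$.

The linear part of the system has the time-one map $(Y,U)\mapsto\lambda(U,-Y)$. By variation of constants,
\[
(Y_1,U_1):=-(Y(1),U(1))=\lambda(\phi_0-U_0,\,Y_0)+O\big((\sigma+\eta_0)\phi_0\big).
\]
Choose $\sigma,\eta_0$ so that the error is at most $\frac12\lambda\nu\phi_0$. Then
\[
2\min(Y_0,1)\le\tfrac12\lambda\nu\phi_0\le Y_1\le(\lambda+\tfrac32\nu)\phi_0\le B .
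\]
In particular $\phi(Y_1)\ge\phi_0$. Finally $-\nu\phi_0\le U_1\le(\lambda+\nu)\phi_0=(1-\nu)\phi_0$, so $(Y_1,U_1)\in\Omega$.
\end{proof}

\subsubsection{The test intervals}

Recall that an $F_\sigma$ set is a countable union of closed sets. The next lemma is a standard use of Whitney coverings.

\begin{lemma}\label{lem:cover}
Let $K\subset[0,\infty)$ be an $F_\sigma$ set. There are sequences $\beta_j\in\R$ and $\eta_j\in(0,1]$ such that:
\begin{itemize}
\item if $\beta\notin K$, then $|\beta-\beta_j|\le\eta_j$ for infinitely many $j$;
\item if $\beta\in K$, then $|\beta-\beta_j|\ge4\eta_j$ for all large $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $K$ as an increasing union of closed sets $K_n$, and let $d_n=\min(1,\operatorname{dist}(\cdot,K_n))$. Enumerate as $(n_j,\eta_j,\beta_j)$ all triples $(n,\eta,\gamma)$ such that $\eta$ is a power of $\frac12$, $\gamma\in\eta\mathbb Z$, and $5\eta\le d_n(\gamma)\le13\eta$. There are infinitely many.

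If $\beta\notin K$, then for each $n$ we can choose $\eta$ with $6\eta\le d_n(\beta)<12\eta$, and then $\gamma$ within $\eta$ of $\beta$.

If a triple satisfies $|\beta-\gamma|<4\eta$, then $\eta<d_n(\beta)<17\eta$. For $\beta\in K$ this leaves finitely many values of $n$, then of $\eta$, then of $\gamma$.
\end{proof}

\subsection{The main theorem and its proof}

\begin{theorem}\label{thm:main}
Fix $0<r<2$, $\delta>0$ and an $F_\sigma$ set $K\subset[0,\infty)$. There is a convex $\mathcal C^2$ function $f$ on $\R^2$, with bounded Hessian, $x^*=(1,0)$ and a viscosity curve of finite length, such that the following holds for every $p\in[0,1]$, every constant $\beta\ge0$ and every trajectory $x=(z,y)$ of \eqref{sys}.
\begin{itemize}
\item[i)] If $\beta\in K$, the trajectory has finite length, $\dot x/\|\dot x\|\to(1,0)$, and $f(x(t))$ is eventually decreasing.
\item[ii)] If $\beta\notin K$, then $y$ changes sign infinitely often, and
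\[
\limsup_{t\to\infty}\frac{(\log\log t)^2}{\sqrt{\log t}}\,\cL(t)>0,\qquad
\limsup_{t\to\infty}\,t^{1-r/2}\log t\;\|x(t)-x_{\e(t)}\|=\infty .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Here $b_\infty=0$, $d_\infty=\delta$ and $m_\infty=1$. Take $\kappa=\omega^2+\delta^2/4-1>0$.

\medskip\noindent
\emph{a) The potential.} Choose smooth functions as follows.
\begin{itemize}
\item $\Gamma$ is even, nonincreasing on $\R_+$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.
\item $\chi$ is supported in $(0,1)$, and $\chi'=1$ on $[\frac13,\frac23]$.
\item With $\beta_j,\eta_j$ from Lemma \ref{lem:cover}, $\psi_j:\R\to[0,1]$ equals $1$ within distance $2\eta_j$ of $\beta_j$, vanishes beyond distance $3\eta_j$, and satisfies $|\psi_j'|\le2/\eta_j$.
\end{itemize}
Choose integers $T_j$ with $T_1$ large, $T_{j+1}\ge T_j^3$ and $\log T_j\ge1/\eta_j$. In stage $j$ we write
\[
T=T_j,\qquad h=e^{-\sqrt T},\qquad a=h^5\sqrt{\e(T)},\qquad \zeta=h^{13/2},\qquad \theta=\frac{s-T}{h}.
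\]
The function $\phi_j(Y)=(1-\Gamma(Y/\zeta))\phi(Y)$ is nondecreasing, vanishes on $[-\zeta,\zeta]$, and is Lipschitz continuous uniformly in $j$. It differs from $\phi$ by $O(\zeta)$. Define
\begin{align*}
W_j(s,Y)&=\underbrace{-h^4\chi''(\theta)-\frac aT\,\chi_1(\theta)\,\psi_j\Big(\frac Ya\Big)}_{\text{probe}}
+\underbrace{\frac\omega\sigma\sum_{n=T+1}^{T^2}\chi_1\Big(\frac{s-n}{\sigma}\Big)\phi_j(Y)}_{\text{amplifier}},\\
V(s,Y)&=\Gamma(Y/D)\int_0^Y\sum_jW_j(s,u)\,du .
\end{align*}
The stages have disjoint supports in $s$. The $W_j$ are bounded uniformly in $j$, and $\partial_YW_j\ge-C\log T/T$. Hence $V_{YY}\ge-\kappa/2$ when $D\ge2C_0$ and $T_1$ are large.

The functions $\partial_YW_j$, $\partial_sW_j$ and $\partial_s^2W_j$ are bounded independently of the $T_j$. So $V$ is admissible, with $T_0=T_1$ and $M$ independent of the $T_j$. For $T_1$ large, Lemma \ref{lem:convex} applies. The resulting function $f$ does not depend on $\beta$ or $p$.

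\medskip\noindent
\emph{b) The viscosity curve and first estimates.} The viscosity point of $f_0$ at a large time $\tau$ is $(z_0(s),0)$, where
\[
\e(s)\big(1+\delta\ell(s)/z_0(s)\big)=\e(\tau).
\]
Since $\ell(s)=o(1/s)$, this gives $s=\tau+o(1)$. On the axis, $\nabla R$ vanishes outside the probes. So, for large $\tau$, the viscosity curves of $f$ and $f_0$ agree outside the intervals $[T_j-1,T_j+1]$. By \eqref{visc}, each such interval contributes a length $O(1/T_j)$. Hence the viscosity curve of $f$ has finite length, and $x_\e=(z_0,0)+O(1/\tau)$. In particular $x^*=(1,0)$.

Now fix $\beta$, $p$ and a trajectory. By \eqref{apriori}, the quantities $z-z_0$, $y$, $w_1-w_0$ and $w_2$ are $O(1/\tau)$. Thus $Z$, $Q$ and $\xi$ are $O(L)$, and \eqref{region} holds for all large $\tau$. Lemma \ref{lem:red} i) shows that $\xi$ is bounded. Part ii), with $\tau_1=\tau/2$, then gives
\begin{equation}\label{ontime}
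s(\tau)=\tau+o(1).
\end{equation}

\medskip\noindent
\emph{c) The probe measures $\beta$.} Let $j$ be large, and let $\tau^-=T+o(1)$ be the first time after $T/2$ at which $s=T$. The trajectory meets no perturbation on $[T/2,\tau^-]$, so $|\xi(\tau^-)|\le Ce^{-cT}$. On the probe we have
\begin{equation}\label{small}
|V|+|V_Y|=O(h^4),\qquad |V_s|=O(h^3).
\end{equation}
Lemma \ref{lem:red} iii) and \eqref{clock} show that $Z$, $Q$ and $Z'$ are $O(T^{-c})$ on $[T-1,T+\frac12]$. Hence $s'=1+O(T^{-c})$ there. So the probe is crossed exactly once, within the interval $I=[\tau^-,\tau^+]$, where $\tau^+=\tau^-+2h$. By \eqref{trans} and \eqref{small}, $\xi=O(h^5)$ on $I$.

We write $\tO(\cdot)$ for bounds that hold up to a power of $T$. Let $(\bar z,\bar w)$ solve the scalar system \eqref{first} with objective $g$, with the same values as $(z,w_1)$ at $\tau^-$. Put $\bar s=z_0^{-1}(\bar z)$ and $\bar\theta=(\bar s-T)/h$. On $I$ we have $F_1=g'(z)/\e+\tO(h^3)$. Gronwall's lemma therefore gives
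\[
s-\bar s=\tO(h^4),\qquad \bar s'=1+O(T^{-c})\qquad\text{on } I .
\]
All derivatives of $g$ are bounded, so differentiating the scalar system shows that $\bar s''$ and $\bar s'''$ are $\tO(1)$.

In \eqref{trans}, we replace $z-q(y)$ by $\bar z$ in $A$, and $s$ by $\bar s$ in $k_2$ and $\theta$. This gives, on $I$,
\begin{equation}\label{probe}
\xi'=\bar A\xi+\Big[h^4\chi''(\bar\theta)+\frac aT\chi_1(\bar\theta)\,\psi_j\Big(\frac{k_3Y}a\Big)\Big]\mathbf v+\tO(h^7),\qquad
\mathbf v=\frac{(\e\rho)(\bar s)}{(\e\rho)(\tau)}\binom bm .
\end{equation}
Here $\bar A$ and $\mathbf v$ are bounded, and their first two derivatives are $\tO(1)$.

Let $\mathcal U$ be the propagator of $\bar A$. The first term in the bracket contributes
\[
\xi_1(\tau)=h^4\int_{\tau^-}^{\tau}\chi''(\bar\theta(u))\,\mathcal U(\tau,u)\mathbf v(u)\,du .
\]
Since $\bar\theta'=\bar s'/h$, one integration by parts gives
\[
\xi_1(\tau)=h^5\chi'(\bar\theta)\frac{\mathbf v}{\bar s'}-h^5\int_{\tau^-}^\tau\chi'(\bar\theta(u))\,\partial_u\Big(\frac{\mathcal U(\tau,u)\mathbf v(u)}{\bar s'(u)}\Big)du
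=h^5\chi'(\bar\theta)\frac{\mathbf v}{\bar s'}+\tO(h^6).
\]
At $\tau=\tau^+$ all boundary terms vanish, and a second integration by parts gives $\xi_1(\tau^+)=\tO(h^7)$.

The second term in the bracket of \eqref{probe} contributes $O(ah)=O(h^6)$. The initial value and the remainder contribute $\tO(h^8)$. Taking first components and using $b=\beta\sqrt\e$, we obtain the key identity
\[
\frac{k_3Y}{a}=\beta+O(T^{-c})\qquad\text{whenever }\tfrac13\le\bar\theta\le\tfrac23 .
\]
For large $j$ the error is smaller than $1/\log T\le\eta_j$. So, on the support of $\chi_1(\bar\theta)$, the factor $\psi_j$ in \eqref{probe} equals $0$ if $|\beta-\beta_j|\ge4\eta_j$, and equals $1$ if $|\beta-\beta_j|\le\eta_j$. Consequently
\begin{equation}\label{signal}
\xi(\tau^+)=\begin{cases}
\tO(h^7)&\text{if }|\beta-\beta_j|\ge4\eta_j,\\[1mm]
\dfrac{ah}{T}\big((0,1)+o(1)\big)&\text{if }|\beta-\beta_j|\le\eta_j .
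\end{cases}
\end{equation}
The first quantity is $o(\zeta)$. The second has size $h^{6+o(1)}$, which is much larger than $\zeta$.

\medskip\noindent
\emph{d) The case $\beta\in K$.} The first alternative in \eqref{signal} holds for all large $j$. Between two probes, $V$ vanishes for $|Y|\le\zeta$. By Lemma \ref{lem:red} i) and continuation, the trajectory stays in that zone until the next probe, with $|\xi|\le Ch^5e^{-c(\tau-T)}$. Together with the bounds on $I$, this gives $|\xi|+|\xi'|=O(e^{-\sqrt\tau})$, and so $y'=o(\ell)$.

Lemma \ref{lem:red} iii) now applies at all large times, and gives $z'=\ell(1+o(1))$. Hence $x'=\ell\big((1,0)+o(1)\big)$, and $\ell$ is integrable. Since $F\to(-1,0)$, the derivative $(f(x))'=\e\langle F,x'\rangle$ is eventually negative. This proves i).

\medskip\noindent
\emph{e) The case $\beta\notin K$.} The second alternative in \eqref{signal} holds for infinitely many $j$. Take such a $j$, large, and put $U=(P+\frac\delta2Y)/\omega$. By the choice of $\kappa$, the equation $\xi'=A_\infty\xi$ is the linear part of the system in Lemma \ref{lem:amp}. The trajectory meets no perturbation on $[\tau^+,T+1]$. Therefore
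\[
(Y,U)(T+1)=\frac{\lambda ah}{\omega T}\big((1,0)+o(1)\big)\in\Omega .
\]
Let $n$ be an integer with $T+1\le n\le T^2$. By \eqref{ontime}, as long as $|Y|\le\frac32C_0$, equation \eqref{trans} on $[n,n+1]$ has the form required in Lemma \ref{lem:amp}, with
\[
|e_1|+|e_2|\le o(1)\,|(Y,U)|+C\zeta .
\]
The $o(1)$ is uniform in $n$, and $\zeta=o(Y(T+1))$. The system is odd, so the lemma applies inductively to $(-1)^{n-T-1}(Y,U)$. Thus $Y(n)$ alternates in sign, and $|Y(n+1)|\ge2\min(|Y(n)|,1)$.

After $O(\sqrt T)$ steps, $|Y(n)|$ reaches $1$ and stays at least $1$. So $|y(n)|\ge\rho(n)$ for $2T\le n\le T^2$, with alternating signs. The length covered before $\tau=T^2$ is then at least
\[
\sum_{2T\le n<T^2}\rho(n)\ge c\,\frac{\sqrt{\log T}}{(\log\log T)^2}.
\]
At these times $x_\e$ lies on the axis, so $\|x-x_\e\|\ge\rho$. Since $\log\tau\asymp\log t$ and $\tau\rho\log\tau\to\infty$, this proves ii).
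\end{proof}

\section{Particular cases}\label{sec:cases}

The choice $K=\{0\}$ gives the example in Theorem \ref{thm:model}. With $K=(0,\infty)$, any amount of Hessian-driven damping removes the oscillations. With $K=\mathbb Q\cap[0,\infty)$, the trajectories have finite length exactly when $\beta$ is rational. The class of sets in Theorem \ref{thm:main} cannot be enlarged.

\begin{corollary}
Fix $r,\delta,p$ as in $(\mathcal A)$ and initial data in $\R^2\times\R^2$. For a set $K\subset[0,\infty)$, the following are equivalent.
\begin{itemize}
\item[i)] There is a function $f$ on $\R^2$ satisfying $(\mathcal A)$, with Lipschitz gradient, such that $K$ is the set of constants $\beta\geq0$ for which the trajectory has finite length.
\item[ii)] $K$ is an $F_\sigma$ set.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} shows that ii) implies i). Conversely, by continuous dependence in \eqref{first}, $\cL(t)$ is continuous in $\beta$ for each $t$. Hence each set $\{\beta:\sup_t\cL(t)\le n\}$ is closed, and $K$ is their union.
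\end{proof}

The choice $K=\emptyset$ shows that no constant $\beta$ improves the exponents in Theorem \ref{thm:upper}. For the length and for the distance to the viscosity curve, this is Theorem \ref{thm:main} ii). For the velocity, every trajectory of that example satisfies
\[
\int^\infty t(\log t)^\vartheta\|\dot x(t)\|^2dt=\infty\qquad\text{for all }\vartheta\in(0,1).
\]
Otherwise the Cauchy--Schwarz inequality would give $\cL(t)=O((\log t)^{(1-\vartheta)/2})$.

\section{Growing Hessian-driven damping: the threshold}\label{sec:large}

Condition $(\mathcal H_p)$ of \cite{ABCR2} requires $\delta\beta\le1/\sqrt{\e(t)}$. For (TRISH), the next theorem shows that self-sustained oscillations are possible up to this bound and impossible beyond it. The criterion is the positive realness condition of absolute stability theory \cite[Section 7.1]{Kh}, and part i) is an argument of that classical type. The new point is that the condition is necessary, up to equality, even though $f$ is convex and independent of time. The rotating orbit in part ii) is in the spirit of \cite{GTD}.

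\begin{theorem}\label{thm:threshold}
Let $r,\delta,p$ be as in $(\mathcal A)$, and take $\beta(t)=b/\sqrt{\e(t)}$ in \eqref{sys}, with $b>0$ constant.
\begin{itemize}
\item[i)] Suppose that $b(\delta+pb)>1$. There is $c>0$ such that, for every $f$ satisfying $(\mathcal A)$, any two trajectories $x,\tilde x$ converge strongly to $x^*$ and satisfy
\[
\|x(t)-\tilde x(t)\|+\|\dot x(t)-\dot{\tilde x}(t)\|=O\big(\exp(-c\,t^{1-r/2})\big).
\]
\item[ii)] Suppose that $b(\delta+pb)<1$. There is a convex $\mathcal C^2$ function $f(z,y)$ on $\R\times\mathbb C\simeq\R^3$, even in $y$, with bounded Hessian and $x^*=(1,0)$, whose viscosity curve is a segment of the $z$-axis, and which has the following property. For some $\omega>0$ and a nonempty open set of initial data,
\[
y=\rho(\tau)\big(e^{i\omega\tau}+o(1)\big),\qquad \liminf_{t\to\infty}\frac{(\log\log t)^2}{\sqrt{\log t}}\int_{t_0}^t|\dot y(s)|\,ds>0 .
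\]
In particular, the trajectories $(z,y)$ and $(z,-y)$ differ by a curve of infinite length.
\end{itemize}
The conclusion of ii) also holds for every constant $\beta\ge0$.
\end{theorem}

\begin{proof}
i) Let $\mu=-m_\infty>0$ and $v=bw-mx$. By \eqref{first}, $v'=-(bd+m)w-(bm_0+m')x$, which does not contain $F$. Since $bd+m\to1$, we get
\[
\binom xv'=\left[\frac1b\begin{pmatrix}-\mu&1\\ \mu-b^2&-1\end{pmatrix}+o(1)\right]\binom xv-\binom{bF}{0},
\]
where the matrix $o(1)$ depends only on $\tau$.

Let $(u,\hat v)$ be the difference of two solutions, and put $\cE=(\mu+b^2)\|u\|^2+\|\hat v\|^2$. By monotonicity of $\nabla f$,
\[
\cE'\le-\frac2b\Big(\mu(\mu+b^2)\|u\|^2-2\mu\langle u,\hat v\rangle+\|\hat v\|^2\Big)+o(1)\cE .
\]
The quadratic form in parentheses is positive definite, so $\cE=O(e^{-c\tau})$.

Next, $\nabla f(x_\e)=-\e x_\e$. By \eqref{visc}, the pair $(x_\e,-bx_\e)$ therefore solves \eqref{first} up to errors $O(1/\tau)$. The same inequality then gives $\|x-x_\e\|=O(1/\tau)$, so $x\to x^*$. Finally, $\nabla f$ is Lipschitz continuous on bounded sets and $1/\e$ grows polynomially. The first equation of \eqref{first} thus gives the estimate of the velocities.

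\medskip
ii) In this case, and also when $\beta$ is constant, $m_\infty>0$. Choose $\omega>0$ with $m_\infty\omega^2>1$, and put
\[
\mu=\frac{\omega^2-1-id_\infty\omega}{1+ib_\infty\omega},\qquad
\kappa=\frac12\operatorname{Re}\mu=\frac{m_\infty\omega^2-1}{2(1+b_\infty^2\omega^2)}>0,\qquad \gamma=\mu-\kappa .
\]
Then $\operatorname{Re}\gamma=\kappa$. Direct substitution shows that $\xi_*=(1,\,i\omega+b_\infty\mu)\,e^{i\omega\tau}$ solves
\[
\xi_*'=A_\infty\xi_*-\binom{b_\infty}{m_\infty}\gamma e^{i\omega\tau}.
\]

Let $\Psi$ be smooth, even and convex, with $\Psi(0)=0$ and $\Psi'=1$ on $[\kappa/2,\infty)$. With $\Gamma$ as before, set
\[
V(s,Y)=\big(1-\Gamma(s/T_0)\big)\,\Gamma(|Y|/D)\,\Psi\big(\langle\gamma e^{i\omega s},Y\rangle\big).
\]
Then $\nabla_Y^2V\succeq-(C/D)I$. For $D\geq2$ large, $V$ is admissible with $M$ independent of $T_0\geq1$, so Lemma \ref{lem:convex} applies for large $T_0$. The function $f$ is even in $y$, and $\nabla R=0$ on the axis. Hence $f$ has the same viscosity curve as $f_0$.

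At a large time $T$, consider the open set of states where $|Z|$, $|Q|$ and $|\xi-\xi_*|$ are less than $1/T$. By Lemma \ref{lem:red} i), ii) and continuation, these trajectories stay in the region \eqref{region}, with $\xi$ uniformly bounded. Moreover $s-\tau$ tends to $0$ along each of them, and is uniformly small on $[T,\infty)$ when $T$ is large.

As long as $|\xi-\xi_*|$ is below a fixed small constant, we have $\langle\gamma e^{i\omega s},k_3Y\rangle>\kappa/2$, and so $\nabla_YV(s,k_3Y)=\gamma e^{i\omega s}$. Equation \eqref{trans} then reads
\[
(\xi-\xi_*)'=A_\infty(\xi-\xi_*)+e,
\]
where $e$ is uniformly small for large $T$ and tends to $0$. Since $A_\infty$ is stable, $\xi-\xi_*$ stays small and tends to $0$.

It follows that $y=\rho(e^{i\omega\tau}+o(1))$ and $|y'|\sim\omega\rho$. The length estimate follows from $\int^\tau\rho\sim2\sqrt{\log\tau}/(\log\log\tau)^2$. The flow of \eqref{first} from the initial time to $T$ is a homeomorphism, so these trajectories come from a nonempty open set of initial data.
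\end{proof}

\section{Conclusion, perspective}

Over the class $(\mathcal A)$, a constant Hessian-driven damping leaves the worst growth of the length unchanged, at $(\log t)^{1/2+o(1)}$. For a given objective, it can replace a motion that is eventually monotone by oscillations of that size. For (TRISH) with $\beta(t)=b/\sqrt{\e(t)}$, a general guarantee against self-sustained oscillations appears once $b\delta$ exceeds $1$.

Our examples depend on $r$ and $\delta$. They are $\mathcal C^\infty$ away from $x^*$, but we have only proved $\mathcal C^2$ regularity at $x^*$. It would be useful to know which further assumptions, such as analyticity, restore the attenuation seen in experiments. We have not settled the borderline case $b(\delta+pb)=1$, the value of the threshold in dimensions one and two, or the corresponding questions for discrete algorithms.

\end{document}
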